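# Limits of the Distributed Two-Time-Scale Gradient Method under Random Quantization That Never Overflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection-free distributed two-time-scale gradient method on smooth, strongly convex problems with condition number $\kappa$. The quantization levels follow a deterministic schedule and must enclose the iterates with probability one. The step sizes are deterministic and obey fixed stability caps. For equally spaced levels, $n\ge d$ agents in $\mathbb R^d$ and $(\kappa-1)(\sqrt d-1)>2$, we show that the optimal exponent of the mean-square error is exactly $2/(2+(\kappa-1)(\sqrt d-1))$, for any fixed number of bits. The lower bound covers the iterates under all such step sizes, and the averaged output under non-increasing two-time-scale step sizes. Hence the $\mathcal O(\log^2k/\sqrt k)$ rate of Vasconcelos, Doan and Mitra does not survive the removal of their bounded-gradient assumption. We then construct an unequally spaced three-bit schedule that never overflows and attains $\mathcal O(1/\sqrt k)$ for every $\kappa$. Two bits are not enough: on a network of five agents with large $\kappa$, no two-bit schedule gives the iterates this rate.

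## I. Introduction

Agents that train a common model over digital links must round what they send. In the two-time-scale gradient method, each agent rounds its estimate at random and without bias, and a diminishing mixing step averages the errors out. A finite set of levels can round without bias only the numbers between its two extremes. Something must therefore keep the iterates in range.

Doan, Maguluri and Romberg [2] use a projection, and obtain the exponent $1/3$ for nonsmooth strongly convex problems. For smooth problems, [3] obtains every exponent below $1/2$, and [4] obtains $\mathcal O(1/\sqrt k)$ without bounded gradients. These two works take unbiased errors of controlled variance as a hypothesis, so they do not address the range. A rate $\mathcal O(1/k)$ is reported in [5] for local functions with a common minimizer, and in [6] for a primal-dual method. Methods with encoder memory can converge linearly [7].

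Vasconcelos, Doan and Mitra [1] propose a simple way to avoid both projection and memory. They let a uniform quantizer expand on a fixed schedule, so that it never overflows and the number of bits stays constant. Their range grows like $\ln k$, and their rate is $\mathcal O(\ln^2k/\sqrt k)$. The argument assumes both bounded gradients and strong convexity on $\mathbb R^d$. No function has both properties, and [1, Remark 1] suggests that the first can be relaxed.

We determine what remains of this design once the gradient bound is dropped. All results concern deterministic schedules that never overflow, with the step-size caps of Section II.

1. With uniform bins, $n\ge d$ and $(\kappa-1)(\sqrt d-1)>2$, the best exponent of the iterates is $2/(2+(\kappa-1)(\sqrt d-1))<1/2$. The same holds for the averaged output of [1] under non-increasing two-time-scale step sizes. Extra bits do not change the exponent.
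2. Six unequally spaced levels give $\mathcal O(1/\sqrt k)$ for all $\kappa,n,d$. This removes both the gradient bound and the factor $\ln^2k$ from [1].
3. For five agents in the plane and large $\kappa$, any four levels leave the iterates with exponent $\mathcal O(1/\kappa)$.

The mechanism is that a gradient step contracts Euclidean balls but can push a corner of a cube outward. An unlikely sequence of roundings keeps returning the agents to that corner. The range has to accommodate this path, and uniform bins then become coarse on every path.

Several ingredients have precedents. Mayekar and Tyagi [8] showed that several ranges beat uniform quantization for heavy-tailed stochastic gradients. Our moving level is an open-loop version of the zooming of Brockett and Liberzon [9]. Rare excursions are a known obstacle to mean-square stabilization with fixed quantizers [10]. Lemma 1 uses the penalty interpretation of decentralized gradient descent [11], [3].

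### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-one vector, and $x_+=\max\{x,0\}$. A bar denotes an average over agents. Inequalities between vectors are entrywise. The letters $c$ and $K$ denote positive constants that do not depend on time and may change from line to line.

## II. Problem formulation

A network of $n\ge2$ agents minimizes $f=\sum_{i=1}^nf_i$ over $\mathbb R^d$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le C$.

We call such a family an *instance* and set $\kappa=L/\mu$. The minimizer satisfies $\|x^*\|\le C/\mu$. Since $f(x)-f^*$ is within constant factors of $\|x-x^*\|^2$, we work with the latter.

**Assumption 2.** The averaging matrix $A$ is symmetric and doubly stochastic, with second largest eigenvalue $\sigma_2<1$. The step sizes are deterministic, with $0\le\alpha_k\le1/(2L)$ and $0\le\beta_k\le1/4$.

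We write $\gamma=1-\sigma_2\in(0,2]$. Both assumptions hold throughout.

### A. Random quantization

At time $k$, all agents and coordinates use a deterministic set $\Lambda_k\subset\mathbb R$ of at most $2^b$ levels. For $x\in[\min\Lambda_k,\max\Lambda_k]$, let $\lfloor x\rfloor_k\le x\le\lceil x\rceil_k$ be the nearest levels on each side. The quantizer returns one of these two, with mean $x$. Its variance is
$$v_k(x)=(x-\lfloor x\rfloor_k)(\lceil x\rceil_k-x).$$
Different roundings use independent randomness.

The quantizer is *uniform* if $\Lambda_k$ consists of $2^b$ equally spaced points from $-R_k$ to $R_k$. The sequence $R_k$ is arbitrary, and $\Delta_k=2R_k/(2^b-1)$ is the bin length. Zero is then the midpoint of a bin, so
$$v_k(x)\ge\Delta_k^2/4-x^2.\tag{1}$$

### B. The two-time-scale gradient method

Let $q^i_k$ be the quantized version of $x^i_k$. The method of [1] starts from $x^i_0=0$ and computes
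$$x^i_{k+1}=(1-\beta_k)x^i_k+\beta_k\sum_{j}a_{ij}q^j_k-\alpha_k\nabla f_i(x^i_k),\qquad z^i_k=\frac{\sum_{t<k}(t+1)x^i_t}{\sum_{t<k}(t+1)}.\tag{2}$$

A *scheme* is an infinite sequence $(\alpha_k,\beta_k,\Lambda_k)$. It may depend on $n,d,A,\mu,L,C$, but not otherwise on the instance. It is *safe* if, on every instance and with probability one, all coordinates of all $x^i_k$ lie in $[\min\Lambda_k,\max\Lambda_k]$ at all times. This is the property provided by [1, Proposition 1].

The iterates *have exponent* $\rho>0$ if $\mathbf E\|x^i_k-x^*\|^2=\mathcal O(k^{-\rho})$ for every agent and every instance. The constant may depend on the instance. The same definition applies to the outputs $z^i_k$.

### C. Quantization with increasing range

For an integer $m\ge1$, define
$$\nu_m=\frac{(L-\mu)\sqrt m-(L+\mu)}2,\qquad \rho_m=\frac{\mu}{2\mu+\nu_m}=\frac{2}{2+(\kappa-1)(\sqrt m-1)}.$$
Thus $\nu_m>0$ if and only if $(\kappa-1)(\sqrt m-1)>2$.

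**Proposition 1.** A scheme with extreme levels $\pm R_k$ is safe if
$$R_{k+1}\ge(1+\alpha_k\nu_d)R_k+\alpha_kC\quad\text{for all }k.\tag{3}$$

*Proof.* By (A1) in the Appendix, $\nabla f_i(x)=\frac{L+\mu}2x+g$ with $\|g\|\le C+\frac{L-\mu}2\|x\|$. Suppose that all coordinates at time $k$ lie in $[-R_k,R_k]$. Then each coordinate at time $k+1$ has absolute value at most
$$\Big(1-\beta_k-\alpha_k\tfrac{L+\mu}2\Big)R_k+\beta_kR_k+\alpha_k\Big(C+\tfrac{L-\mu}2\sqrt d\,R_k\Big).$$
This equals the right side of (3). ∎

When $\nu_d=0$, equality in (3) with $R_0=0$ gives the range $C\sum_{t<k}\alpha_t$ of [1].

### D. Preliminary definitions

Let $X_k$, $G(X_k)$ and $E_k$ be the $n\times d$ matrices with rows $x^i_k$, $\nabla f_i(x^i_k)$ and $q^i_k-x^i_k$. Let $\mathcal F_k$ be the history before the roundings at time $k$. For a safe scheme,
$$X_{k+1}=X_k-\beta_k(I-A)X_k-\alpha_kG(X_k)+\beta_kAE_k,\qquad\mathbf E[E_k\mid\mathcal F_k]=0.\tag{4}$$
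Write $\alpha[s,t)=\sum_{s\le k<t}\alpha_k$, and define $\beta[s,t)$ likewise. Set
$$S_k=\alpha[0,k),\qquad\pi_k=\prod_{t<k}(1-\alpha_t\mu),$$
$$y_0=0,\qquad y_{k+1}=(1-\alpha_k\mu-\beta_k\gamma)y_k+\alpha_k\mu.\tag{5}$$
The step-size caps give $0\le y_k\le1$.

The *top path* is the realization in which every number is rounded up. Each finite part of it has positive probability, so a safe scheme must keep it in range. Suppose that
$$\partial_jf_i(x)\le Lx_j-c\quad\text{for all }x\ge0\text{ and all }i,j.\tag{6}$$
Then the top path is nonnegative, and it is positive after the first nonzero $\alpha_k$. Each column $\xi_k\in\mathbb R^n$ of $X_k$ satisfies
$$\xi_{k+1}\ge(1-\beta_k-\alpha_kL)\xi_k+\beta_kA\lceil\xi_k\rceil_k\tag{7}$$
along this path. In particular, $\min_i\xi^i_{k+1}\ge(1-\alpha_kL)\min_i\xi^i_k$.

## III. Main results

Let $k_0=\lceil2\kappa\rceil+7$.

**Theorem 1 (uniform bins).** Fix any $b\ge1$ and let $m=\min\{n,d\}$.

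(a) Suppose that $\nu_m>0$. If the iterates of a safe uniform scheme have exponent $\rho$, then $\rho\le\rho_m$.

(b) The same bound holds for the outputs, provided that $\nu_m>0$, the step sizes are positive and non-increasing, and $\alpha_k/\beta_k\to0$.

(c) Suppose that $\nu_d>0$, and let $p=\rho_d/2$. Take
$$\alpha_k=\frac{p}{\mu(k+k_0)},\qquad\beta_k=(k+k_0)^{p-1},$$
with $R_0=C/\mu$ and equality in (3). This uniform scheme is safe, and its iterates and outputs have mean-square error $\mathcal O(k^{-\rho_d}\ln^2k)$.

For $n\ge d$, the lower and upper exponents coincide on every network.

**Theorem 2 (three bits suffice).** For all $n,d,A,\mu,L,C$, there is a safe scheme with at most six levels, $\alpha_k=1/(\mu(k+k_0))$ and $\beta_k=(k+k_0)^{-3/4}$, whose iterates and outputs have mean-square error $\mathcal O(1/\sqrt k)$.

**Theorem 3 (two bits do not).** Let $n=5$, $d=2$, $A=\mathbf 1\mathbf 1^T/5$ and $\kappa\ge10^6$. No safe scheme with at most four levels has iterates of exponent $10^6/\kappa$. In particular, the exponent $1/2$ is impossible for $\kappa\ge2\cdot10^6$.

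**Remark 1.** The threshold in Theorem 1 is sharp when $n\ge d$. If $\nu_d<0$, the constant range $C/|\nu_d|$ satisfies (3), and Lemma 1 below gives $\mathcal O(1/\sqrt k)$.

Slightly above the threshold, the step sizes of [1] fail altogether. These are $\alpha_k\sim4/(\mu k)$ and $\beta_k\sim4/(\gamma k^{3/4})$, with the index shifted to meet Assumption 2. If $\nu_m>\mu/16$, then every safe uniform quantizer leaves the output with unbounded mean-square error on some instance. We prove this after Theorem 1(b).

**Remark 2.** The lower bounds use safety in an essential way. They do not apply to clipping, projection, data-dependent levels, or schedules tuned to a known horizon. We have not optimized the constants in Theorems 2 and 3.

## IV. Analysis

The first lemma supplies both upper bounds.

**Lemma 1.** Let $0<p\le1/4$ and $p\le a\le1$, and write $t=k+k_0$. Consider a safe scheme with $\alpha_k=a/(\mu t)$ and $\beta_k=t^{p-1}$. There are deterministic matrices $\hat X_k=\mathbf 1x^{*T}+\mathcal O(t^{-p})$ such that $D_k=X_k-\hat X_k$ satisfies
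$$D_{k+1}=V_k+\beta_kAE_k,\qquad\|V_k\|_F\le(1-a/t)\|D_k\|_F+Kt^{-1-p},\tag{8}$$
where $V_k$ is $\mathcal F_k$-measurable.

Suppose also that $\beta_k^2\,\mathbf E\|E_k\|_F^2=\mathcal O(t^{-1-2p})$. Then the iterates and outputs have mean-square error $\mathcal O(k^{-2p})$ if $a>p$, and $\mathcal O(k^{-2p}\ln^2k)$ if $a=p$.

*Proof.* Let $X^*=\mathbf 1x^{*T}$. The columns of $G(X^*)$ sum to zero, so $(I-A)Z=G(X^*)$ has a solution $Z$. Set $\hat X_k=X^*-(\alpha_k/\beta_k)Z$.

The map $P_k(X)=X-\beta_k(I-A)X-\alpha_kG(X)$ is a unit gradient step on an $\alpha_k\mu$-strongly convex function. The gradient of that function has Lipschitz constant at most $2\beta_k+\alpha_kL\le1$. By (A1), $P_k$ is $(1-a/t)$-Lipschitz. Moreover,
$$P_k(\hat X_k)-\hat X_k=\alpha_k\big(G(X^*)-G(\hat X_k)\big)=\mathcal O(t^{-1-p}),$$
and $\hat X_k-\hat X_{k+1}=\mathcal O(t^{-1-p})$. This proves (8) with $V_k=P_k(X_k)-\hat X_{k+1}$.

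Let $\omega_k=\max\{1,t^p(\mathbf E\|D_k\|_F^2)^{1/2}\}$. The two terms of $D_{k+1}$ are orthogonal in mean square, so
$$(t+1)^{2p}\,\mathbf E\|D_{k+1}\|_F^2\le\Big(\big(1-\tfrac{a-p}t\big)\omega_k+\tfrac Kt\Big)^2+\tfrac Kt.$$
The expression being squared is at least $1/2$. Hence, with a larger $K$,
$$\omega_{k+1}\le\max\Big\{1,\ \big(1-\tfrac{a-p}t\big)\omega_k+\tfrac Kt\Big\}.$$
Thus $\omega_k$ is bounded if $a>p$, and is $\mathcal O(\ln k)$ if $a=p$. Minkowski's inequality transfers these bounds to the outputs. ∎

The error lower bounds use the following *test instance*. Let $w\perp\mathbf 1$ be a unit eigenvector of $A$ for $\sigma_2$, let $c_0=C/(2\mu)$, and set
$$f_i(x)=\tfrac\mu2\|x-c_0(1+w_i)e_1\|^2,\qquad x^*=c_0e_1.$$

**Lemma 2.** Run a safe scheme on the test instance. Let $\xi_k$ and $\epsilon_k$ be the first columns of $X_k$ and $E_k$, and let
$$\chi_k=\mathbf E\,\bar\epsilon_k^{\,2}=n^{-2}\sum_i\mathbf E\,v_k(\xi^i_k).$$
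Then
$$\mathbf E\bar\xi_k=c_0(1-\pi_k),\qquad w^T\mathbf E\xi_k=c_0y_k,\qquad\bar\xi_t-\mathbf E\bar\xi_t=\sum_{k<t}\beta_k\frac{\pi_t}{\pi_{k+1}}\bar\epsilon_k,\tag{9}$$
$$\frac1{n^2}\sum_i\operatorname{Var}\xi^i_t\le\operatorname{Var}\bar\xi_t=\sum_{k<t}\beta_k^2\Big(\frac{\pi_t}{\pi_{k+1}}\Big)^2\chi_k.\tag{10}$$
If the iterates have exponent $\rho$, then $y_k\to0$, $\alpha_k\to0$, and
$$S_k\ge\Big(\frac\rho{2\mu}-o(1)\Big)\ln k,\tag{11}$$
$$\alpha[s,t)\le Ks^{-\rho/2}\big(1+\beta[s,t)\big)\quad\text{for all large }s\text{ and all }t>s.\tag{12}$$

*Proof.* By (4),
$$\xi_{k+1}=M_k\xi_k+\alpha_k\mu c_0(\mathbf 1+w)+\beta_kA\epsilon_k,\qquad M_k=(1-\alpha_k\mu)I-\beta_k(I-A).$$
Projecting onto $\mathbf 1$ and $w$ gives (9). The errors are orthogonal across time, $0\preceq M_k\preceq(1-\alpha_k\mu)I$, and $\mathbf E\|\epsilon_k\|^2=n^2\chi_k$. These facts give (10).

If the exponent is $\rho$, then $\pi_k$ and $y_k$ are $\mathcal O(k^{-\rho/2})$ by (9). Since $y_{k+1}\ge\alpha_k\mu$, we have $\alpha_k\to0$. Since $\pi_k\to0$, we have $S_k\to\infty$. Hence $\pi_k=e^{-(\mu+o(1))S_k}$, which proves (11).

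Once $y_k\le1/2$, summing (5) gives
$$\tfrac\mu2\,\alpha[s,t)\le y_t+\gamma\sum_{s\le k<t}\beta_ky_k.$$
This proves (12). ∎

The next lemma shows that the growth in Proposition 1 is unavoidable when $n\ge d$. Rounding alone never carries the largest value across a level. We therefore assign to each coordinate an agent whose gradient does so.

**Lemma 3.** Let $m=\min\{n,d\}$ and suppose that $\nu=\nu_m>0$. Suppose that $S_k\to\infty$ and
$$\lim_{s\to\infty}\ \sup_{t>s}\ \frac{\alpha[s,t)}{1+\beta[s,t)}=0.\tag{13}$$
Then every safe uniform scheme with these step sizes has $R_k\ge e^{(\nu-o(1))S_k}$.

*Proof.* Any coordinates beyond the first $m$ can be given separate costs $\mu x_j^2/2$ and ignored. We may thus assume that $d=m\le n$.

*The instance.* For $j\le m$, let $U_j$ be the symmetric matrix whose $j$-th row and column have all entries $1/\sqrt m$. Its other diagonal entries are $-1/\sqrt m$, and its remaining entries are zero. Its eigenvalues are $\pm1$ on $\operatorname{span}\{e_j,\mathbf 1\}$ and $-1/\sqrt m$ on the orthogonal complement. Set
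$$H_j=\tfrac{L+\mu}2I-\tfrac{L-\mu}2U_j,\qquad f_j(x)=\tfrac12x^TH_jx-\tfrac C{\sqrt m}\mathbf 1^Tx,$$
and let $f_i=f_1$ for $i>m$. Assumption 1 holds. The off-diagonal entries of $H_j$ are nonpositive, so (6) holds. Row $j$ of $H_j$ sums to $-\nu$.

*One block of time.* Follow the top path, and let $\underline x_k$ be the smallest entry of $X_k$. Fix a small $\eta>0$. The $\mathcal O$-constants below depend on neither $\eta$ nor $s$.

Condition (13) implies $\alpha_k\to0$. For every large $s$, we can therefore choose $s<s_1<s_2<s_3$ with
$$\alpha[s,s_1)\in[\eta,\eta+\eta^2],\qquad\alpha[s_1,s_2),\ \alpha[s_2,s_3)\in[\eta^2,2\eta^2].$$
For large $s$, (13) also gives $e^{-\beta[s_1,s_2)}\le\eta^2$ and $ne^{-\gamma\beta[s_2,s_3)}\le\eta^2$. We claim that
$$\underline x_{s_3}\ge\big(1+\nu\eta-\mathcal O(\eta^2)\big)\,\underline x_s.\tag{14}$$
Rescale so that $\underline x_s=1$. By (7), all entries are at least $1-2L\eta$ on $[s,s_3]$. Fix a coordinate $j$, and let $\xi_k$ be column $j$.

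*Case 1: $\bar\xi_r\ge1+(\nu+L)\eta$ for some $r\in[s,s_2]$.* By (7), $\xi_{k+1}\ge(1-\alpha_kL)W_k\xi_k$, where
$$W_k=I-\frac{\beta_k}{1-\alpha_kL}(I-A).$$
Each $W_k$ is symmetric and doubly stochastic, with eigenvalues in $[0,1-\gamma\beta_k]$ on $\mathbf 1^\perp$. All entries of the product of the $W_k$ over $[r,s_3)$ are therefore at least $(1-\eta^2)/n$. Hence, for every $i$,
$$\xi^i_{s_3}\ge(1-L\eta-5L\eta^2)(1-\eta^2)\big(1+(\nu+L)\eta\big)=1+\nu\eta-\mathcal O(\eta^2).$$

*Case 2: there is no such $r$.* The upper bound on the average and the lower bound on the entries give $\xi^i_k=1+\mathcal O(\eta)$ for all $i$ and all $k\in[s,s_2]$.

Let $I_k=1$ if the levels $\lceil\xi^i_k\rceil_k$ are not all equal, and $I_k=0$ otherwise. Safety gives $R_k\ge1/2$, so $\Delta_k\ge2^{-b}$. When $I_k=1$, some entry is thus rounded up by at least $\Delta_k-\mathcal O(\eta)\ge2^{-b-1}$. Averaging (7) yields
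$$\bar\xi_{k+1}\ge(1-\alpha_kL)\bar\xi_k+2^{-b-1}\beta_kI_k/n.$$
The average changes by only $\mathcal O(\eta)$ over $[s,s_2]$, so
$$\sum_{s\le k<s_2}\beta_kI_k=\mathcal O(\eta).\tag{15}$$
When $I_k=0$, the common level is at least $\xi^j_k$. In either case,
$$(A\lceil\xi_k\rceil_k)_i\ge\xi^j_k-\mathcal O(\eta)I_k\quad\text{for all }i.\tag{16}$$

The signs and the sum of row $j$ of $H_j$ give $-\partial_jf_j(x^j_k)\ge\nu-\mathcal O(\eta)$. Together with (16), this implies
$$\xi^j_{k+1}\ge\xi^j_k+\alpha_k(\nu-\mathcal O(\eta))-\mathcal O(\eta)\beta_kI_k.$$
By (15), there is a number $h=1+\nu\eta-\mathcal O(\eta^2)$ such that $\xi^j_k\ge h$ throughout $[s_1,s_2]$.

The other agents now catch up. For $k\in[s_1,s_2)$, (7) and (16) give
$$h-\xi^i_{k+1}\le(1-\beta_k)(h-\xi^i_k)+2L\alpha_k+\mathcal O(\eta)\beta_kI_k.$$
Iterating and using (15), we get $\xi^i_{s_2}\ge h-\mathcal O(\eta^2)$ for all $i$. The interval $[s_2,s_3)$ costs a further factor $1-\mathcal O(\eta^2)$. This proves (14).

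*Conclusion.* Apply (14) to consecutive blocks. Within a block, $\underline x_k$ loses at most a factor $1-2L\eta$. Hence
$$\liminf_{k\to\infty}\frac{\ln\underline x_k}{S_k}\ge\nu-\mathcal O(\eta).$$
Let $\eta\to0$ and use $R_k\ge\underline x_k$. ∎

With unequal spacing, levels can be placed close together to weaken the effect of rounding up. The last lemma overcomes this by keeping five agents apart when only four levels are available. Index the agents by $i\in\{-2,\dots,2\}$, let $\theta=1/26$, and set
$$f_i(x)=\tfrac\mu2\|x\|^2+\tfrac L4\,\varphi\big((1-i\theta)x_1-(1+i\theta)x_2\big)-\tfrac C2(x_1+x_2).\tag{17}$$
Here $\varphi$ is either $u^2/2$ or a Huber function, that is, $u^2/2$ on an interval $[-u_0,u_0]$, continued by its tangent lines. For $\kappa\ge10^6$, Assumption 1 holds. So does (6), because $\varphi$ is even and $\varphi'(u)\le u_+$.

**Lemma 4.** In the setting of Theorem 3, consider a safe scheme with at most four levels, $S_k\to\infty$ and $y_k\to0$. On (17) with $\varphi(u)=u^2/2$, all entries of the top path are at least $e^{LS_k/1000}$ for large $k$.

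*Proof.* Let $\xi_k$ be the first column. By symmetry, the second coordinate of agent $i$ is $\xi^{-i}_k$. Therefore
$$\xi^i_{k+1}=(1-\beta_k-\alpha_k\mu)\xi^i_k+\frac{\beta_k}5\sum_l\lceil\xi^l_k\rceil_k+\alpha_k\Big(\frac C2+g^i_k\Big),$$
where
$$g^i_k=-\tfrac L4(1-i\theta)\big[(1-i\theta)\xi^i_k-(1+i\theta)\xi^{-i}_k\big].$$

Once $\bar\xi_k>0$, let $r_k=(\max_i\xi^i_k-\min_i\xi^i_k)/\bar\xi_k\le5$. At the first such time, $r_k=0$. We have $|g^i_k|\le K\bar\xi_k$ and $\bar\xi_{k+1}\ge(1-\alpha_kL)\bar\xi_k$, so
$$r_{k+1}\le(1-\beta_k-\alpha_k\mu)r_k+K\alpha_k.$$
Since $\gamma=1$, comparison with (5) gives $r_k\le Ky_k\to0$. Consequently,
$$g^i_k=\big(\tfrac L2\,i\theta(1-i\theta)+o(1)\big)\bar\xi_k.$$

Let $\delta_k=\min_{-2\le i\le1}(\xi^{i+1}_k-\xi^i_k)$. Two of the five entries round up to the same level. Hence $\sum_l(\lceil\xi^l_k\rceil_k-\xi^l_k)\ge\delta_k$, an inequality that is trivial when $\delta_k\le0$. It follows that
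$$\bar\xi_{k+1}\ge(1-\alpha_k\mu)\bar\xi_k+\beta_k\delta_k/5-\alpha_k\big(L\theta^2+o(1)\big)\bar\xi_k,$$
$$\delta_{k+1}\ge(1-\beta_k-\alpha_k\mu)\delta_k+\alpha_k\big(\tfrac L2\theta(1-3\theta)-o(1)\big)\bar\xi_k.$$

Consider $\Phi_k=\bar\xi_k+\delta_k/5=(1+o(1))\bar\xi_k$. The terms containing $\beta_k$ cancel, and $\theta(1-3\theta)/10-\theta^2=1/520$. Thus
$$\Phi_{k+1}\ge\big(1+\alpha_k(L/520-\mu-o(1))\big)\Phi_k.$$
The claim follows because $L/520-\mu>L/1000$, $\alpha_k\le y_{k+1}/\mu\to0$, and $r_k\to0$. ∎

## V. Proofs of the theorems

### A. Proof of Theorem 1

*Part (a).* Write $\nu=\nu_m$. By (11) and (12), Lemma 3 applies and gives
$$R_k\ge e^{(\nu-o(1))S_k}\ge k^{\nu\rho/(2\mu)-o(1)}.\tag{18}$$
Now run the scheme on the test instance. The second moments of the iterates are bounded, so (1) gives $\chi_k\ge cR_k^2$ for large $k$.

Let $\delta=\rho/(4\mu)$. By (11), there are infinitely many $s$ with $\alpha[s,2s)\ge\delta$. For such an $s$, let $t\le2s$ be the first time with $\alpha[s,t)\ge\delta$. Then $\pi_t/\pi_s\ge c$, and (12) gives $\beta[s,t)\ge cs^{\rho/2}$. By Cauchy–Schwarz, $\sum_{s\le k<t}\beta_k^2\ge cs^{\rho-1}$. Therefore (10) and (18) yield
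$$Ks^{-\rho}\ge\operatorname{Var}\bar\xi_t\ge s^{\rho-1+\nu\rho/\mu-o(1)}.$$
Hence $\rho(2+\nu/\mu)\le1$, that is, $\rho\le\rho_m$.

*Part (b).* On the test instance, (9) shows that the weighted averages of $\pi_t$ and of $y_t$ over $t<k$ are $\mathcal O(k^{-\rho/2})$. Since $\pi_t$ decreases and $\alpha_t\to0$, (11) holds again. The hypothesis $\alpha_k/\beta_k\to0$ implies (13), so (18) holds too.

We first select suitable times. Let $a_j=4^j\alpha_{4^j}$. Since $\alpha[4^j,4^{j+1})\le3a_j$, (11) gives a constant $c$ with $a_j\ge c$ infinitely often. Infinitely many of these $j$ also satisfy $a_j\ge a_{j-1}/2$. Otherwise, going backward from an arbitrarily large $J$ with $a_J\ge c$ would give $a_{j_0}\ge2^{J-j_0}c$ for a fixed $j_0$. Thus, for infinitely many $s$, the number $\alpha=\alpha_{4s}$ satisfies
$$s\alpha\ge c,\qquad\alpha_s\le8\alpha.\tag{19}$$

Next we use the bias. For large $s$ and $k\in[2s,4s)$, we have $y_{k+1}\ge(1-3\beta_{2s})y_k+\mu\alpha$. By (A2), $y_k\ge c\alpha\min\{s,1/\beta_{2s}\}$ on $[3s,4s)$. These times carry at least a quarter of the weight in $z_{4s}$, so
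$$\alpha\min\{s,1/\beta_{2s}\}\le Ks^{-\rho/2}.$$
Since $s\alpha\ge c$, this forces
$$\beta_{2s}\ge c\alpha s^{\rho/2}.\tag{20}$$

Finally we bound the variance. Let $\bar z$ be the average first coordinate of the outputs at time $4s$, and let $\lambda_t$ be the normalized weights in (2). Set $u_k=\sum_{k\le t<4s}\lambda_t\pi_t/\pi_k$. By (9),
$$\operatorname{Var}\bar z=\sum_{r<4s}\beta_r^2u_{r+1}^2\chi_r.$$
For $t\in[s,4s)$ we have $\lambda_t\ge c/s$. Hence (19) and (A2) give $u_k\ge c/(s\alpha)$ for $k\in[s,2s]$.

For $r<k$ we also have $u_{r+1}\ge u_k\pi_k/\pi_{r+1}$, so $\operatorname{Var}\bar z\ge u_k^2\operatorname{Var}\bar\xi_k$. Now $\operatorname{Var}\bar z$ is bounded and $s\alpha\le S_s$. By (10) and Lemma 3,
$$\mathbf E(\xi^i_k)^2=\mathcal O(S_k^2)=o(R_k^2)\quad\text{for }k\in[s,2s].$$
By (1), $\chi_k\ge cR_k^2$ at these times. Therefore
$$\operatorname{Var}\bar z\ge\frac{c\,\beta_{2s}^2}{s\alpha^2}\min_{s\le k\le2s}R_k^2.\tag{21}$$
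Substituting (18) and (20) gives $Ks^{-\rho}\ge s^{\rho-1+\nu\rho/\mu-o(1)}$. Hence $\rho\le\rho_m$.

To prove the second claim of Remark 1, note that (21) used only monotonicity, (19), Lemma 3 and the boundedness of $\operatorname{Var}\bar z$. For the step sizes of [1], its right side is at least $s^{-1/2+8\nu/\mu-o(1)}$. This contradicts boundedness when $\nu>\mu/16$.

*Part (c).* The scheme is safe by Proposition 1, and $R_k=\mathcal O(k^{p\nu_d/\mu})$. Since $4p+2p\nu_d/\mu=1$,
$$\beta_k^2\,\mathbf E\|E_k\|_F^2=\mathcal O(k^{2p-2+2p\nu_d/\mu})=\mathcal O(k^{-1-2p}).$$
Apply Lemma 1 with $a=p$. ∎

### B. Proof of Theorem 2

We use three pairs of levels. The outer pair ensures safety, and the inner pair keeps the usual rounding error bounded. The third pair repeatedly sweeps from the outside inward, collecting trajectories that have escaped.

Let $\ell=4C/\mu$, $R_0=2\ell$ and $R_{k+1}=(1+\alpha_k(\nu_d)_+)R_k+\alpha_kC$. Starting from $\tau_0=0$, define
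$$B_j=8\sqrt{nd}\,R_{\tau_j}(\tau_j+k_0),\qquad r_j(k)=\ell+\frac{B_j}{k+k_0},\qquad\tau_{j+1}=\lceil B_j/\ell\rceil.$$
For $\tau_j\le k<\tau_{j+1}$, use
$$\Lambda_k=\big\{\pm2\ell,\ \pm\min\{r_j(k),R_k\},\ \pm R_k\big\}.$$
The scheme is safe by Proposition 1. The range $R_k$ grows at most polynomially. Hence $\tau_{j+1}$ is at least $16(\tau_j+k_0)$ and at most a fixed polynomial in $\tau_j$.

For every $k\ge\tau_j$, an entry of $X_k$ with absolute value at most $r_j(k)$ has rounding error at most $4r_j(k)$. Before $\tau_{j+1}$, this holds because the entry lies between the two moving levels. From $\tau_{j+1}$ on, we have $\ell\le r_j(k)\le2\ell$, so the entry lies between the inner levels.

Apply (8) with $a=1$, $p=1/4$ and $t=k+k_0$. Since $\|x^*\|\le\ell/4$, we may take $j$ so large that all entries of $\hat X_k$ lie in $[-\ell/2,\ell/2]$ for $k\ge\tau_j$. Let
$$u_k=\|D_k\|_F/r_j(k).$$
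Safety and the choice of $B_j$ give $u_{\tau_j}\le1/4$ on every path.

While $u_k\le1/2$, all entries of $X_k$ have absolute value at most $r_j(k)$, and so $\|E_k\|_F\le4\sqrt{nd}\,r_j(k)$. Since $r_j(k)/r_j(k+1)\le1+1/t$, (8) gives
$$\|V_k\|_F/r_j(k+1)\le u_k+Kt^{-5/4}.$$
Expanding the square of $\|D_{k+1}\|_F$, we obtain
$$u_{k+1}^2\le u_k^2+Kt^{-5/4}+\zeta_k,\qquad\zeta_k=\frac{2\beta_k\langle V_k,AE_k\rangle_F}{r_j(k+1)^2}.$$
The $\zeta_k$ are martingale differences with $|\zeta_k|\le Kt^{-3/4}$. The constants do not depend on $j$.

For large $j$, the terms $Kt^{-5/4}$ sum to at most $1/16$ over $k\ge\tau_j$. For $u_k$ ever to exceed $1/2$, the stopped sum of the $\zeta_k$ must therefore reach $1/8$. By (A3), this has probability at most $\exp(-c\sqrt{\tau_j})$. Hence, for $\tau_{j+1}\le k<\tau_{j+2}$,
$$\mathbf E\|E_k\|_F^2\le nd\big(64\ell^2+4R_{\tau_{j+2}}^2e^{-c\sqrt{\tau_j}}\big).$$
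The right side is bounded, because $R_{\tau_{j+2}}$ is at most polynomial in $\tau_j$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 3

Suppose that the iterates have exponent $\rho=10^6/\kappa$. We construct an instance on which their second moment is unbounded.

Set $N_k=e^{LS_k/10^5}$ and $T_k=\max\Lambda_k$. By (11), $N_k\ge k$ for large $k$. Lemmas 2 and 4 give $T_k\ge N_k^{100}$. The class of instances is invariant under $x\mapsto-x$, so also $\min\Lambda_k\le-N_k^{100}$.

*Step 1: the other two levels must stay near the origin.* Call $k$ *active* if $\beta_k\ge k^{-2}$. The inactive $\beta_k$ have a finite sum. By (11) and (12), there are infinitely many active times, and $\alpha[k,k')\to0$ for consecutive active times $k<k'$.

Let $k$ be large and active. On the test instance, (10) gives $\beta_k^2\chi_k=\mathcal O(1)$, so $\mathbf E\,v_k(\xi^1_k)=\mathcal O(k^4)$. With probability at least $1/2$, $\xi^1_k$ lies in $[c_0/2,3c_0/2]$. Hence some point $x$ of this interval has $v_k(x)=\mathcal O(k^4)$. By reflection, so does some $x'\in[-3c_0/2,-c_0/2]$.

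Suppose that at most one level lies in $[-k^5,k^5]$. Then one of $x,x'$ is at distance at least $c_0/2$ from every level, and one of its two neighboring levels lies outside $[-k^5,k^5]$. Its variance is at least $ck^5$, a contradiction. Thus, at every large active time, the top bin is
$$[\ell_k,T_k],\qquad\text{with }|\ell_k|\le N_k^5\text{ and }T_k\ge N_k^{100}.\tag{22}$$

*Step 2: the top bin is reached on a Huber instance.* Fix a large active time $k_1$. In (17), choose the Huber threshold so large that the top path agrees with the quadratic one up to time $k_1$. By Lemma 4, all its entries then exceed $N_{k_1}^{97}$.

If all entries exceed $N_k^{97}$ at an active time $k\ge k_1$, they are all rounded to $T_k$. By (7), the next entries are at least $\beta_kT_k\ge N_k^{98}$. At the following active time $k'$, they are at least $N_k^{98}/2>N_{k'}^{97}$. By induction, all entries exceed $N_k^{97}$ at every active $k\ge k_1$.

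From now on, let $\xi_k$ be the first column of the random process on this instance. We have shown that
$$\Psi_k:=\mathbf E(\bar\xi_k-N_k^6)_+>0\quad\text{for every active }k\ge k_1.\tag{23}$$

*Step 3: this tail decays too slowly.* On the Huber instance, $\partial_1f_i(x)-\mu x_1$ is bounded. All agents receive the same average of the messages. It follows from (2) that
$$|\xi^i_k-\bar\xi_k|\le K,\qquad\mathbf E[\bar\xi_t\mid\mathcal F_k]\ge\frac{\pi_t}{\pi_k}\bar\xi_k-K\quad(t\ge k).\tag{24}$$

Let $s$ be large and active, and write $N=N_s$. Let $t$ be the first active time with $N_t\ge N^2$. Then $N_t\le2N^2$. Since $\mu\le L/10^6$,
$$\pi_t/\pi_{s+1}\ge e^{-2\mu(S_t-S_s)}\ge(2N)^{-1/5}\ge1/N.$$
Jensen's inequality and (24) now give
$$\Psi_t\ge N^{-1}\,\mathbf E(\bar\xi_{s+1}-N^{14})_+.\tag{25}$$

On the event $\{\bar\xi_s>N^6\}$, all five entries of $\xi_s$ lie in the bin (22). Let $J$ be the number of them that are rounded up. Define $Y=\beta_s(T_s-\ell_s)J/10$ on this event, and $Y=0$ off it. By unbiasedness,
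$$\mathbf EY=\tfrac{\beta_s}2\,\mathbf E\big[\bar\xi_s-\ell_s;\ \bar\xi_s>N^6\big]\ge N^{-3}\Psi_s.$$
Whenever $Y\ne0$, we have $Y\ge N^{97}$, and (2) gives
$$\bar\xi_{s+1}\ge2Y-N^5-K\ge Y+N^{14}.$$
By (25), $\Psi_t\ge N^{-4}\Psi_s$. We conclude that
$$N_t^4\Psi_t\ge N_s^4\Psi_s,\qquad\mathbf E\,\bar\xi_{s+1}^{\,2}\ge\mathbf EY^2\ge N_s^{90}\cdot N_s^4\Psi_s.$$

Iterate the map $s\mapsto t$. Along the resulting sequence, $N_s^4\Psi_s$ is nondecreasing, and it is positive by (23). Hence $\mathbf E\,\bar\xi_{s+1}^{\,2}\to\infty$, which contradicts convergence on this instance. ∎

## VI. A numerical example

The loss in Theorem 1 appears in small, well-conditioned problems. Take $n=d=4$, $\mu=1$ and $L=5$. Lemma 3 uses the matrix
$$H_1=\begin{bmatrix}2&-1&-1&-1\\-1&4&0&0\\-1&0&4&0\\-1&0&0&4\end{bmatrix}$$
and three copies with permuted coordinates. Its eigenvalues are $1,4,4,5$, while its first row sums to $-1$. Thus $\nu_4=1$, and the best exponent with safe uniform bins is $1/3$.

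For the sizes $n=40$ and $d=5$ used in the experiment of [1], the threshold is $\kappa\approx2.62$. The table evaluates the worst-case formula of Theorem 1.

| $\kappa$ | 3 | 10 | 100 |
|---|---|---|---|
| Best exponent with uniform bins, any fixed $b$ | 0.447 | 0.152 | 0.016 |
| Exponent of the three-bit scheme | 0.5 | 0.5 | 0.5 |

## VII. Conclusions

We determined the optimal exponent of the projection-free two-time-scale method with prescheduled uniform bins that never overflow, for $n\ge d$ and $(\kappa-1)(\sqrt d-1)>2$. It is below $1/2$ and does not depend on the number of bits or on the graph. Unequally spaced levels restore the rate $\mathcal O(1/\sqrt k)$. For the iterates, three bits per coordinate is the least that achieves this for all networks and condition numbers. The exact exponent for $n<d$ remains open, as does the extension of Theorem 3 to averaged outputs.

## Appendix: Useful inequalities

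**(A1)** Let $F$ be $a$-strongly convex with an $a'$-Lipschitz gradient. Then $x\mapsto\nabla F(x)-\frac{a+a'}2x$ is $\frac{a'-a}2$-Lipschitz. This restates the cocoercivity of the gradient of $F-\frac a2\|\cdot\|^2$ [12, Theorem 2.1.5]. In particular, if $a'\le1$, then $x\mapsto x-\nabla F(x)$ is $(1-a)$-Lipschitz.

**(A2)** For $0<h\le1$ and an integer $s\ge1$,
$$\sum_{j=0}^{s-1}(1-h)^j\ge\frac{1-e^{-hs}}h\ge\tfrac12\min\{s,1/h\}.$$

**(A3)** (Maximal Azuma–Hoeffding inequality.) If $\zeta_k$ are martingale differences with $|\zeta_k|\le c_k$, then for $x>0$,
$$\mathbf P\Big(\sup_T\sum_{k\le T}\zeta_k\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_kc_k^2}\Big).$$
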